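# A Price-Setter Is Worth Half a Price-Taker under Quadratic Privacy Costs: Prior-Free Data Procurement for General Model Utilities

Claude

*Autonomous unpublished manuscript*

In a data marketplace with differentially private federated learning (DPFL), a model requester buys privacy budgets from data owners. Its profit is easy to optimize when the owners take prices and their costs are public. We ask how much of this profit survives when owners set their own prices, their costs are private, and their data may be complementary.

We assume that the requester knows its own bounded, upper semicontinuous utility and can commit to a purchasing rule. It has no prior on costs. For every $k>1$, we construct a randomized marketplace in which quoting true costs is a dominant strategy. Its expected profit is *exactly* the expected maximum of utility minus $k$ times cost over a random $1-1/k$ fraction of the price-setting owners. For quadratic privacy costs and $k=2$, this is the optimal profit from a random half of those owners when they are price-takers with public costs. A variant shows that $2m$ price-setters yield at least the expected profit of $m$ price-takers sampled from among them.

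The fraction $1-1/k$ is optimal in the worst case over utilities: against any larger fraction, no truthful and individually rational mechanism guarantees even a constant share. For subadditive utilities, we obtain expected profit of at least half the utility minus the cost of any allocation, and one half is again optimal. The marketplace solves at most $n+1$ optimization problems for $n$ price-setters. These are convex when the utility is concave and the quotes are convex, but may be hard in general.

CCS Concepts: • **Economics of security and privacy**; • **Algorithmic mechanism design**

Additional Key Words and Phrases: Data marketplace, federated learning, differential privacy, prior-free procurement, complementarities

## 1 Introduction

### 1.1 Background

DPFL lets data owners contribute to a model by releasing perturbed gradients. A larger privacy budget improves the model and costs the owner more. A DPFL-based marketplace therefore trades privacy budgets, and the requester's profit is the utility of the model minus the payments.

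Sun et al. [22] observed that such a market has two kinds of owners. Small owners respond to the requester's prices, while hospitals, banks and data brokers name their own. They modeled this as a three-stage Stackelberg game with quadratic privacy costs and one specific utility function. They then compared the requester's profit, numerically, with its profit in a market containing only price-takers.

### 1.2 Motivations and Contributions

That comparison raises a basic question: *how much is a price-setting owner worth to the requester, measured in price-taking owners?* Three difficulties stand in the way of an answer.

- *Competition alone may not restrain prices.* In the model of [22], away from the constraints, an owner with cost $\alpha x^2$ who charges $px^2$ sells $x=(2p)^{-1/3}$. Its payoff $(p-\alpha)(2p)^{-2/3}$ increases with $p$.
- *Privacy costs are private.* A requester rarely has even a reliable distribution for them.
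- *Data can be complementary.* A task may need labels from one owner and features from another. If $n$ owners are all indispensable, the Vickrey–Clarke–Groves (VCG) mechanism gives each of them the entire surplus, and the requester loses money.

Our marketplace draws a random number $t$ and uses it twice. It excludes each price-setter with probability $t$, and it runs VCG on the rest as though the model were worth only a fraction $t$ of its true utility. With a suitable density for $t$, the owners' rents combine with the other terms of the profit into an exact derivative, whatever the utility is.

Our contributions are as follows. All of them assume that the requester knows its utility and can commit to a rule.

- ***An Exact Profit Identity***: For every bounded upper semicontinuous utility and all admissible costs, the expected profit equals a full-information optimum on a random $1-1/k$ fraction of the price-setters (Theorem 2). With quadratic costs and $k=2$, this is the price-taking profit of a random half. Theorem 3 gives the version with $2m$ and $m$ owners.
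- ***A Matching Impossibility***: Above the fraction $1-1/k$, the share that a truthful and individually rational mechanism can guarantee is exponentially small in $n$. This holds already for the utility of [22], with an option not to train (Theorem 4).
- ***Tight Guarantees against the Whole Market***: For subadditive utility $U$ and total cost $c$, the expected profit is at least $\max_x[U(x)/2-c(x)]$, and $1/2$ is optimal. For complementarity of degree $d$, it is at least $\max_x[U(x)/e-d\,c(x)]$, and linear dependence on $d$ is necessary (Theorems 6 and 7).
- ***Alternative Implementations***: The guarantee also holds in the cost-plus equilibria of pay-as-quoted price competition. Losses can be ruled out on every draw if truthfulness in expectation suffices. For concave nondecreasing utilities and power costs, randomness can be removed (Section 5.3).

### 1.3 Literature Review

*1.3.1 Data Marketplaces with Strategic Owners.* Ghosh and Roth [13] introduced auctions for differential privacy. Hu and Gong [17] studied a DPFL market led by the requester, and Sun et al. [22] added price-setters. Chaudhury et al. [9] studied price equilibria among data sellers facing buyers with linear utilities. Hu, Wainwright and Bates [18] designed second-price auctions for statistical information.

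Each of these works fixes a particular form for the value of data. Our main theorem allows any pattern of substitution and complementarity.

*1.3.2 Prior-Free Procurement.* Goldberg et al. [15] developed prior-free profit maximization through random sampling. Cary et al. [8] carried it to the procurement of matroid bases, and Ray et al. [21] to identical units. For monotone submodular utilities, Deng et al. [10] obtained *welfare* at least $(1-1/e)U(x)-c(x)$ and nonnegative profit in polynomial time. Bergemann, Heumann and Morris [3] found optimal profit ratios for a *single* seller and power utility, by paying the seller a share of the utility. With complements, truthful payments can be very large [1] and trade can collapse [19]. Gkatzelis, McAfee and Paes Leme [14] achieved efficiency for arbitrary monotone valuations when the sellers know one another's costs.

Our guarantee concerns profit, covers many sellers with general utilities, and holds in dominant strategies. We know of no earlier tight prior-free profit guarantee at this level of generality. Unlike [10], we do not claim polynomial running time for combinatorial utilities.

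*1.3.3 Related Techniques.* Comparing markets of different sizes goes back to Bulow and Klemperer [6]; see also [11]. Those results use a Bayesian benchmark and distributional assumptions, whereas ours holds for each cost profile. With one all-or-nothing seller, our lottery is a scaled version of the randomized pricing of Bergemann and Schlag [4]. Random removal of bidders appears in single-call mechanisms [23] and in models of shrinking markets [2]. We also use VCG payments [16], the derivative of the multilinear extension [20], and the equilibria of Bernheim and Whinston [5]. The new ingredient is to tie the exclusion probability to the utility share.

## 2 Preliminaries

### 2.1 Differentially Private Federated Learning

An owner who adds Gaussian noise of variance $\sigma^2$ per coordinate to a gradient of $\ell_2$-sensitivity $s$ satisfies $s^2/(2\sigma^2)$-zero-concentrated differential privacy [7]. A per-round budget $x_w$ thus corresponds to noise variance proportional to $1/x_w$. We write $x_w=0$ for nonparticipation.

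For uniform averaging of gradients, Sun et al. [22] derive the utility $\psi_0-\sum_w 1/x_w$, with a minimum budget $\eta>0$. Adding the option not to train, and taking $\psi_0$ large enough that the utility is nonnegative, gives

$$
u(x)=\begin{cases}\psi_0-\sum_w 1/x_w,&\text{if }x_w\ge\eta\text{ for all }w,\\ 0,&\text{otherwise.}\end{cases}\tag{1}
$$

Other training methods give other utilities. Inverse-variance weighting, with prior precision $\tau>0$ and sampling variances $v_w$, gives

$$
u(x)=\frac1\tau-\frac{1}{\tau+\sum_w x_w/(1+v_wx_w)}.\tag{2}
$$

The owners are perfect complements in (1) and substitutes in (2). Our analysis treats $u$ as a black box.

### 2.2 Random Sets of Owners

We write $A\sim\gamma$ when $A\subseteq\{1,\dots,n\}$ contains each element independently with probability $\gamma$. The following is the Margulis–Russo formula; see also [20].

**Lemma 1.** *For every set function $f$,*

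$$
\gamma\,\frac{d}{d\gamma}\mathbb E_{A\sim\gamma}f(A)=\mathbb E_{A\sim\gamma}\sum_{w\in A}\big[f(A)-f(A\setminus w)\big].
$$

*Proof.* Give each $w$ its own inclusion probability $\gamma_w$. The partial derivative of $\mathbb Ef(A)$ in $\gamma_w$ is $\mathbb E[f(A\cup w)-f(A\setminus w)]$. The expression in brackets is independent of the event $w\in A$. Multiplying by $\gamma_w$ therefore gives $\mathbb E[\mathbf 1\{w\in A\}(f(A)-f(A\setminus w))]$. Sum over $w$ and set every $\gamma_w=\gamma$. □

## 3 System Model

### 3.1 System Overview

The market has one requester, a set $\mathcal W^s=\{1,\dots,n\}$ of price-setting owners, and a possibly empty set $\mathcal W^t$ of price-taking owners. Owner $w$ can supply any budget in $[0,\epsilon_w]$. Its payoff is its payment minus its privacy cost.

### 3.2 Data Owner and Model Requester Modeling

- ***Price-setting Data Owners.*** Call a function on $[0,\epsilon_w]$ *admissible* if it is finite, nonnegative, lower semicontinuous and zero at zero. Owner $w$ has a private admissible cost $c_w$ and may quote any admissible tariff $b_w$. We write $c(x)=\sum_{w\in\mathcal W^s}c_w(x_w)$, and similarly $b(x)$.
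- ***Price-taking Data Owners.*** As in [22], owner $w$ has a public cost $\alpha_wy_w^2$ for budget $y_w$ and responds to a linear price.
- ***Model Requester.*** The requester has a bounded, upper semicontinuous utility $u(x,y)$ with $u(0,0)=0$. Here $x$ and $y$ are the budgets of the price-setters and price-takers. Its profit $V$ is its utility minus all payments.

### 3.3 Mechanisms

A mechanism maps the price-setters' reports to a distribution over budgets and payments. It is *truthful in expectation* if reporting the true cost maximizes each owner's expected payoff, whatever the others report. It is *individually rational* (IR) if that expected payoff is always nonnegative. It is *universally truthful* if truthful reporting is optimal for every outcome of its random draws.

Our main mechanism is universally truthful. Our impossibility results apply to all IR mechanisms that are truthful in expectation, including those tailored to the utility.

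## 4 Three-Stage Game Formulation

Fix $k>1$. The requester first commits to the rule in Algorithm 1. Price-setters then quote tariffs in Stage I, the requester buys in Stage II, and price-takers respond in Stage III. We analyze the stages in reverse order.

### 4.1 Stage III (Price-taking Data Owners)

**Lemma 2.** *Let a price-taker have cost $\alpha y^k$, with ties broken in the requester's favor. The least payment that induces budget $y$ through a linear price is $k\alpha y^k$.*

*Proof.* At price $p$, the owner maximizes the concave function $py-\alpha y^k$. A budget $y>0$ is optimal only if $p\ge k\alpha y^{k-1}$, and it is optimal when equality holds. Price zero induces $y=0$. □

We can therefore absorb the price-takers into the utility:

$$
U(x)=\max_y\Big[u(x,y)-2\sum_{w\in\mathcal W^t}\alpha_wy_w^2\Big].\tag{3}
$$

The function $U$ is bounded and upper semicontinuous, and $U(0)\ge0$. For $A\subseteq\mathcal W^s$, let $X(A)$ be the set of budget vectors that vanish outside $A$.

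**Definition 1 (Price-taking Benchmark).**

$$
\Pi_k(A)=\max_{x\in X(A)}\big[U(x)-k\,c(x)\big].
$$

Note that $\Pi_k(A)\ge U(0)\ge0$. Suppose that $c_w(x_w)=\alpha_wx_w^k$. By Lemma 2, $\Pi_k(A)$ is the requester's optimal profit when the owners in $A$ become price-takers with public costs and the other price-setters leave. Quadratic costs correspond to $k=2$.

### 4.2 Stage II (Model Requester)

For $t\in[0,1]$ and $A\subseteq\mathcal W^s$, define

$$
G_b(t,A)=\max_{x\in X(A)}\big[tU(x)-b(x)\big].\tag{4}
$$

The maximum exists by compactness and semicontinuity. Ties are broken by a fixed measurable rule.

> **Algorithm 1: The marketplace $\mathcal M_k$**
>
> 1. Draw $t\in(0,1/k)$ with density $(k-1)/(1-t)^2$.
> 2. Invite a set $A\sim1-t$ of price-setters and collect their tariffs $b_w$.
> 3. Buy a maximizer $x$ of (4).
> 4. Pay each $w\in A$ its quote $b_w(x_w)$ plus the bonus $G_b(t,A)-G_b(t,A\setminus w)$.
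> 5. Offer the price-takers the prices that attain (3).

The density integrates to one because $\int_0^{1/k}(1-t)^{-2}dt=1/(k-1)$. Bonuses are nonnegative, so every owner receives at least what it asked for.

**Lemma 3.** *The function $G_b(\cdot,A)$ is convex and Lipschitz, and $G_b(0,A)=0$. For all but countably many $t\in(0,1)$, every maximizer $x$ of (4) satisfies $U(x)=\partial_tG_b(t,A)$.*

*Proof.* The function is a maximum of affine functions of $t$ whose slopes $U(x)$ are bounded. The slope of any maximizer is a subgradient, and a convex function is differentiable outside a countable set. Finally, $G_b(0,A)=0$ because $b\ge0$ and $b(0)=0$. □

### 4.3 Stage I (Price-setting Data Owners)

**Theorem 1.** *For every $(t,A)$, quoting $b_w=c_w$ is a dominant strategy and gives a nonnegative payoff. Hence $\mathcal M_k$ is universally truthful and IR.*

*Proof.* This is the VCG argument. Uninvited owners receive zero. An invited owner's payoff is

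$$
\Big[tU(x)-c_w(x_w)-\sum_{j\ne w}b_j(x_j)\Big]-G_b(t,A\setminus w).
$$

The last term does not depend on $b_w$. Quoting $c_w$ makes the requester maximize the bracket, and the payoff then equals the bonus. □

## 5 Equilibrium Analysis

From now on, write $G=G_c$ and $\Delta_w(t,A)=G(t,A)-G(t,A\setminus w)$. Under truthful quotes, the profit is $U(x)-c(x)-\sum_{w\in A}\Delta_w(t,A)$. By Lemma 3, for almost every $t$ this equals

$$
V(t,A)=G(t,A)+(1-t)\,\partial_tG(t,A)-\sum_{w\in A}\Delta_w(t,A).\tag{5}
$$

### 5.1 The Requester's Profit

**Theorem 2 (Profit Identity).** *For every $k>1$, every bounded upper semicontinuous $U$ and all admissible costs, the profit of $\mathcal M_k$ under truthful quotes satisfies*

$$
\mathbb E[V]=\mathbb E_{A\sim1-1/k}\,\Pi_k(A).
$$

*In particular, with quadratic costs, $\mathcal M_2$ earns in expectation exactly the optimal price-taking profit of a random half of the price-setters.*

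*Proof.* Let $h(t)=\mathbb E_{A\sim1-t}\,G(t,A)$. This is a finite sum of polynomials multiplied by Lipschitz functions. It is therefore absolutely continuous, and $h(0)=0$.

The variable $t$ enters $h$ both through $G$ and through the law of $A$. The product rule and Lemma 1, with $\gamma=1-t$, give for almost every $t$

$$
(1-t)h'(t)=\mathbb E_{A\sim1-t}\Big[(1-t)\,\partial_tG(t,A)-\sum_{w\in A}\Delta_w(t,A)\Big].
$$

Comparing with (5), we obtain

$$
\mathbb E[V\mid t]=h(t)+(1-t)h'(t)=(1-t)^2\,\frac{d}{dt}\frac{h(t)}{1-t}.
$$

Integrating against the density of $t$ yields

$$
\mathbb E[V]=(k-1)\,\frac{h(1/k)}{1-1/k}=k\,h(1/k).
$$

Since $kG(1/k,A)=\Pi_k(A)$, the theorem follows. □

**Example.** Take three indispensable owners with zero costs, a model worth $1$, and $k=2$. All three are invited with probability $(1-t)^3$, and each then receives the bonus $t$. The expected profit is $\int_0^{1/2}(1-t)(1-3t)\,dt=1/8$. This is also the probability that a random half contains all three.

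A different lottery competes with a sample of fixed size.

**Theorem 3 (Fixed-size Samples).** *Let $U$ and the costs be as in Theorem 2. Let $1\le m<n$ and $k=n/(n-m)$. Replace the lottery in Algorithm 1 by the following one:*

- *draw $j\in\{m+1,\dots,n\}$ with probability $\frac{nm}{(n-m)j(j-1)}$;*
- *given $j$, independently draw a uniform set $A$ of size $j$ and $t\sim\mathrm{Beta}(n-j+1,\,j-1)$.*

*The resulting mechanism is universally truthful and IR, and*

$$
\mathbb E[V]\ge\mathbb E\,\Pi_k(B),
$$

*where $B$ is a uniform set of $m$ price-setters.*

*Proof.* Theorem 1 gives the incentive properties. For $2\le j\le n$, put

$$
\omega_j(t)=\binom nj t^{n-j}(1-t)^{j-2},
$$

and put $\omega_{n+1}=0$. The Beta integral gives $\int_0^1\omega_j=n/(j(j-1))$. Hence $(j,t)$ has joint density $\frac m{n-m}\omega_j(t)$, whose total mass over $j>m$ is one.

Let $g_j(t)$ be the average of $G(t,A)$ over sets of size $j$. By (5), the average profit at size $j$ is

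$$
V_j=(1-j)g_j+j\,g_{j-1}+(1-t)g_j'.
$$

Direct differentiation shows that $((1-t)\omega_j)'=(j+1)\omega_{j+1}-(j-1)\omega_j$. We integrate the term containing $g_j'$ by parts. The boundary terms vanish because $g_j(0)=0$ and $j\ge2$. This gives

$$
\int_0^1\omega_jV_j=\int_0^1j\,\omega_j\,g_{j-1}-\int_0^1(j+1)\,\omega_{j+1}\,g_j.
$$

The sum over $j=m+1,\dots,n$ telescopes, so

$$
\mathbb E[V]=\frac m{n-m}\int_0^1(m+1)\,\omega_{m+1}\,g_m=k\,\mathbb E\,g_m(T),\qquad T\sim\mathrm{Beta}(n-m,m).
$$

The function $g_m$ is convex and $\mathbb ET=1/k$. Jensen's inequality gives $\mathbb E[V]\ge k\,g_m(1/k)=\mathbb E\,\Pi_k(B)$. □

**Remark 1.** For $n=2m$ we have $k=2$. Suppose that owners have quadratic costs and are drawn independently from one population, and that the utility depends only on the participants' public attributes and budgets. Then $2m$ price-setters with unknown costs yield at least the expected profit of $m$ price-takers with known costs. The population may be unknown and needs no regularity condition.

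### 5.2 Optimality of the Fraction $1-1/k$

The next lemma quantifies the difficulty of paying many indispensable owners, in the spirit of [19]. We write $x\ge\mathbf1$ when every coordinate of $x$ is at least $1$.

**Lemma 4.** *Let every $\epsilon_w\ge1$, let costs be $\alpha_wx_w^k$, and suppose that $U(x)\le U_0+\mathbf 1\{x\ge\mathbf1\}$ for a constant $U_0$. Fix integers $1\le L<M$. Consider an IR mechanism that is truthful in expectation and has expected profit at least $U_0$ whenever $\alpha\ge0$ and $\sum_w\alpha_w\le L/M$. Then at some profile with $\sum_w\alpha_w=L/M$,*

$$
\mathbb E[V]\le\mathbb E[U(x)-c(x)]\le U_0+\Big(1+\frac Mn\Big)\Big(1-\frac L{M+n}\Big)^n.
$$

*Proof.* Consider the profiles $\alpha=z/M$, where $z\in\mathbb Z_{\ge0}^n$ and $|z|=\sum_wz_w\le L$. Let $q(z)$ be the probability that $x\ge\mathbf1$, and let $r_w(z)$ be owner $w$'s expected payoff. Define

$$
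q_\ell=\min_{|z|=\ell}q(z),\qquad T_\ell=\sum_{j=\ell}^Lq_j.
$$

Suppose that $|z|=\ell<L$. Owner $w$ could overstate $\alpha_w$ by $1/M$. Since $x_w^k\ge1$ whenever $x\ge\mathbf1$, truthfulness implies

$$
r_w(z)\ge r_w(z+e_w)+\frac{q(z+e_w)}M,
$$

where $e_w$ is the $w$-th unit vector. Iterating up to level $L$ and applying IR there gives $r_w(z)\ge T_{\ell+1}/M$.

The expected utility is at most $U_0+q(z)$, and the expected cost is at least $q(z)\ell/M$. Profit is utility minus cost minus the owners' payoffs, so

$$
U_0\le\mathbb E[V]\le U_0+q(z)\Big(1-\frac\ell M\Big)-\frac nM\,T_{\ell+1}.
$$

Minimizing over $|z|=\ell$ gives $(M-\ell)q_\ell\ge nT_{\ell+1}$. This has two consequences. First, $T_1\le M/n$, and so $T_0\le1+M/n$. Second, $T_{\ell+1}\le T_\ell\,(M-\ell)/(M-\ell+n)$. Therefore

$$
q_L=T_L\le T_0\prod_{\ell=0}^{L-1}\frac{M-\ell}{M-\ell+n}
=T_0\prod_{j=1}^n\frac{M-L+j}{M+j}
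\le\Big(1+\frac Mn\Big)\Big(1-\frac L{M+n}\Big)^n.
$$

At a profile attaining $q_L$, we have $\mathbb E[U(x)-c(x)]\le U_0+q_L$. By IR, the expected profit is no larger. □

**Theorem 4 (Optimality).** *Fix $k>1$ and $\gamma\in(1-1/k,1]$. There is $\delta>0$ such that the following holds for all large $n$.*

*Take no price-takers, bounds $\epsilon_w\ge1$, utility (1) with $\eta=1$ and $\psi_0=n^2$, and costs $\alpha_wx_w^k$ with private $\alpha_w\ge0$. Let a mechanism be IR and truthful in expectation, with nonnegative expected profit at every profile. Then at some profile the benchmark $\mathbb E_{A\sim\gamma}\Pi_k(A)$ is positive and*

$$
\mathbb E[V]\le\mathbb E[U(x)-c(x)]\le e^{-\delta n}\,\mathbb E_{A\sim\gamma}\Pi_k(A).
$$

*Proof.* Divide all monetary amounts by $\psi_0$. Then $U(x)\le\mathbf 1\{x\ge\mathbf1\}$ and $U(\mathbf1)=1-1/n$. Since $1-\gamma<1/k$, there are positive integers $J$ and $K$ with

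$$
1-\gamma<\frac J{K+1}<\frac JK<\frac1k.
$$

Apply Lemma 4 with $U_0=0$, $M=Kn$ and $L=Jn$. At some profile with $\sum_w\alpha_w=J/K$, the expected welfare is at most

$$
(1+K)\Big(1-\frac J{K+1}\Big)^n.
$$

The set $A\sim\gamma$ contains every owner with probability $\gamma^n$. At the same profile, the benchmark is thus at least $\gamma^n(1-1/n-kJ/K)$. The factor in parentheses tends to a positive constant, and $1-J/(K+1)<\gamma$. The ratio therefore decays exponentially. □

A mechanism that guarantees any positive share of the benchmark has nonnegative expected profit, so Theorem 4 applies to it. The threshold is thus sharp. At $\gamma=1-1/k$ the whole benchmark is attainable for every utility, and above it no constant share is. The obstruction remains if the requester seeks only welfare without an expected deficit.

**Remark 2.** The factor $1$ in Theorem 2 is also optimal. With $U(x)=\mathbf 1\{\max_wx_w\ge1\}$ and zero costs, the benchmark is $1-k^{-n}$, while no IR mechanism earns more than $1$ in expectation.

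### 5.3 Alternative Implementations

*5.3.1 Paying the Quoted Prices.* Suppose that the requester announces $(t,A)$, follows Step 3 of Algorithm 1, and pays no bonus. The invited owners, who now know one another's costs, compete in tariffs.

Following [5], call an equilibrium of this game *cost-plus* if

$$
b_w(x_w)=c_w(x_w)+f_w\mathbf 1\{x_w>0\},\qquad f_w\ge0,
$$

and $f_w=0$ for every owner who sells nothing. Deviations to all admissible tariffs are allowed. The requester's choice among tied maximizers is part of the equilibrium.

**Theorem 5.** *A cost-plus equilibrium exists for every $(t,A)$. Under any measurable selection of cost-plus equilibria, the expected profit is at least $\mathbb E_{A\sim1-1/k}\Pi_k(A)$.*

*Proof.* Suppress $t$ in $G$, write $f(T)=\sum_{w\in T}f_w$, and call $tU(x)-b(x)$ the score of $x$.

*Profit.* In a cost-plus equilibrium, the chosen $x$ incurs all the fees, so its score is $tU(x)-c(x)-f(A)$. No allocation incurs more than $f(A)$ in fees. Hence $x$ maximizes $tU-c$, and its score is $G(A)-f(A)$.

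An optimizer for $G(A\setminus w)$ scores at least $G(A\setminus w)-f(A\setminus w)$. It follows that $f_w\le\Delta_w$. By Lemma 3, the profit is at least (5) for almost every $t$, and Theorem 2 applies.

*Existence.* Choose $f\ge0$ maximizing $f(A)$ subject to

$$
f(T)\le G(A)-G(A\setminus T)\qquad\text{for all }T\subseteq A.\tag{6}
$$

Let $x$ maximize $tU-c$ on $X(A)$. If $x_w=0$, then $G(A\setminus w)=G(A)$, so $f_w=0$. Thus $x$ has score $\sigma=G(A)-f(A)$. An allocation with support $B$ scores at most $G(B)-f(B)$, which is at most $\sigma$ by (6). The requester may therefore choose $x$.

By maximality of $f$, each $w\in A$ belongs to a set $T$ for which (6) is tight. An optimizer for $G(A\setminus T)$ then scores at least $\sigma$ without using $w$.

Suppose that $w$ deviates to $b_w'$ and the requester chooses $x'$. If $x_w'=0$, the owner earns $0\le f_w$. Otherwise, $x'$ scores at least $\sigma$ under the new tariffs and at most $\sigma$ under the old ones. Hence $b_w'(x_w')\le c_w(x_w')+f_w$, and the deviation is unprofitable. □

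Theorem 5 makes no claim about other equilibria, in which complementary owners may fail to coordinate.

*5.3.2 Removing Losses and Randomness.* Algorithm 1 can lose money on individual draws. This can be avoided.

**Proposition 1.**

1. *There is a mechanism, truthful in expectation, that has the expected profit of Theorem 2, always pays at least the quoted tariffs, and has nonnegative profit on every draw.*
2. *Suppose that $U$ is concave and nondecreasing, and that costs and reports have the form $\alpha_wx_w^k$. Then a deterministic, truthful and IR mechanism earns at least $\mathbb E_{A\sim1-1/k}\Pi_k(A)$.*

*Proof.* (1) Fix the quotes $b$, and let $R=U(x)-b(x)$ for the allocation of $\mathcal M_k$. Since $tU(x)-b(x)\ge tU(0)\ge0$ and $0<t<1$, we have $R\ge0$.

Let $\bar B_w$ be owner $w$'s expected bonus. Theorem 2, applied with $c=b$, gives $\sum_w\bar B_w\le\mathbb ER$. Pay every price-setter $b_w(x_w)+R\bar B_w/\mathbb ER$, omitting the second term if $\mathbb ER=0$. The new bonuses total at most $R$ on every draw. Allocations and expected payments are unchanged at every report profile, so truthfulness in expectation and expected profit are preserved.

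(2) Buy $\bar x_w=(\mathbb E\,x_w^k)^{1/k}$, where $x$ is the allocation of $\mathcal M_k$, and pay each price-setter its expected payment. For every true cost and every report, the owner's payoff equals its expected payoff in $\mathcal M_k$. Moreover $\bar x\ge\mathbb Ex$, so $U(\bar x)\ge U(\mathbb Ex)\ge\mathbb E\,U(x)$. □

## 6 Results for Specific Markets

When complementarity is limited, a random sample retains much of the value of the whole market. Write $x_A$ for $x$ with the coordinates outside $A$ set to zero. Since $x_A\in X(A)$, Theorem 2 implies that for every $x$,

$$
\mathbb E[V]\ge\mathbb E_{A\sim1-1/k}\,U(x_A)-(k-1)\,c(x).\tag{7}
$$

We say that a mechanism has a *$(\beta,\lambda)$-guarantee* if it is IR and truthful in expectation, and its expected profit is at least $\max_x[\beta U(x)-\lambda c(x)]$ at every cost profile.

### 6.1 Subadditive Utilities

Call $U$ *subadditive* if $U(x)\le U(x_A)+U(x_{\mathcal W^s\setminus A})$ for all $x$ and $A$.

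**Theorem 6.** *For subadditive $U$, the marketplace $\mathcal M_2$ has a $(1/2,1)$-guarantee. Equivalently, $\mathbb E[V]\ge\frac12\Pi_2(\mathcal W^s)$. For every $\beta>1/2$ and $\lambda\ge0$, some monotone subadditive utility admits no $(\beta,\lambda)$-guarantee.*

*Proof.* A random half and its complement have the same law, so $\mathbb E\,U(x_A)\ge U(x)/2$. Now apply (7) with $k=2$.

For the converse, take $\epsilon_w=1$, quadratic costs, and the monotone subadditive utility

$$
U(x)=\mathbf 1\{\max\nolimits_wx_w\ge1\}+\mathbf 1\{x\ge\mathbf1\}.
$$

Choose an integer $K\ge2$ with $2\beta-\lambda/K>1$. A $(\beta,\lambda)$-guarantee yields expected profit at least $2\beta-\lambda/K$ whenever $\sum_w\alpha_w\le1/K$. Apply Lemma 4 with $U_0=1$, $M=Kn$ and $L=n$. It gives such a profile with expected profit at most $1+(1+K)(K/(K+1))^n$. This is a contradiction for large $n$. □

### 6.2 Bounded Complementarity

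Following the hierarchy of Feige et al. [12], say that $U$ has *complementarity of degree at most $d$* if the following holds. For each $x$ there are weights $a_T\ge0$, indexed by sets $T$ of at most $d$ owners, such that

$$
\sum_Ta_T=U(x)\qquad\text{and}\qquad\sum_{T\subseteq A}a_T\le U(x_A)\quad\text{for all }A.
$$

**Theorem 7.** *If $U$ has complementarity of degree at most $d$, then $\mathcal M_{d+1}$ has a $(1/e,d)$-guarantee. For fixed $\beta\in(0,1]$, a $(\beta,\lambda)$-guarantee for all such utilities requires $\lambda=\Omega(d)$.*

*Proof.* Each set $T$ lies in $A\sim d/(d+1)$ with probability at least $(d/(d+1))^d\ge1/e$. Thus $\mathbb E\,U(x_A)\ge U(x)/e$, and (7) gives the guarantee.

For the converse, take $n=d$, $\epsilon_w=1$, quadratic costs and $U(x)=\mathbf 1\{x\ge\mathbf1\}$. Put $L=\lceil2\ln(4/\beta)\rceil$ and $M=d$, and assume $d>L$. Any guarantee implies nonnegative expected profit. Lemma 4 with $U_0=0$ then gives a profile with $c(\mathbf1)=L/d$ and expected profit at most $2e^{-L/2}\le\beta/2$. Hence $\beta-\lambda L/d\le\beta/2$, that is, $\lambda\ge\beta d/(2L)$. □

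### 6.3 Social Efficiency

Let $\Psi(A)$ be the maximum of utility minus privacy costs using the owners in $A\cup\mathcal W^t$.

**Corollary 1.** *If $u$ is concave and all costs are quadratic, then $\mathcal M_2$ has expected profit at least $\frac12\mathbb E_{A\sim1/2}\Psi(A)$. If $u$ is also subadditive across owners, as in (2), the expected profit is at least $\frac14\Psi(\mathcal W^s)$.*

*Proof.* Take an optimizer for $\Psi(A)$ and halve all its budgets. Concavity and $u(0,0)=0$ preserve at least half of the utility. Twice the new cost is half of the old cost. Hence $\Pi_2(A)\ge\Psi(A)/2$, and Theorem 2 gives the first claim.

If $u$ is subadditive, then $u(x,y)\le u(x_A,y)+u(x_{\mathcal W^s\setminus A},0)$, so $U$ is subadditive as well. Theorem 6 gives the second claim. □

All owners have nonnegative payoffs, so the same bounds hold for expected social welfare.

## 7 Discussions

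- ***Strong Complementarity***: When every price-setter is indispensable, as in (1), a random half has expected benchmark value $2^{-n}\Pi_2(\mathcal W^s)$. Theorem 4 shows that the base of this exponential cannot be improved in the worst case.
- ***Commitment and Information***: The requester must know $u$ and must be able to commit to excluding owners and discounting its utility. We do not address collusion, false identities, or information about the data that a quoted tariff might reveal.
- ***Computation***: Algorithm 1 solves at most $n+1$ problems of the form (4). They are convex programs in $(x,y)$ when $u$ is concave and the tariffs are convex. They may be hard otherwise. Proposition 1 additionally requires expectations over the lottery.
- ***Concave Utilities***: The utility in Theorem 4 has a minimum budget requirement and is not concave on the whole box. The best fraction for globally concave utilities with quadratic costs is at least $1/2$, and its exact value remains open.

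## 8 Conclusion

We determined the worst-case value of price-setting owners, in terms of price-taking owners, to a requester who knows its utility, can commit to a truthful mechanism, and has no prior on costs. Under quadratic privacy costs, the requester can always earn in expectation the price-taking profit of a random half of them. No larger fraction can be guaranteed for all utilities, even up to a constant factor. The same identity gives the optimal utility coefficient for subadditive markets and the optimal order of the cost coefficient under bounded complementarity.

## References

[1] A. Archer and É. Tardos. 2007. Frugal path mechanisms. *ACM Transactions on Algorithms* 3, 1.

[2] M.-F. Balcan, S. Prasad, and T. Sandholm. 2022. Maximizing revenue under market shrinkage and market uncertainty. In *NeurIPS*.

[3] D. Bergemann, T. Heumann, and S. Morris. 2025. Procurement without priors: A simple mechanism and its notable performance. arXiv:2512.09129.

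[4] D. Bergemann and K. H. Schlag. 2008. Pricing without priors. *Journal of the European Economic Association* 6, 2–3.

[5] B. D. Bernheim and M. D. Whinston. 1986. Menu auctions, resource allocation, and economic influence. *Quarterly Journal of Economics* 101, 1.

[6] J. Bulow and P. Klemperer. 1996. Auctions versus negotiations. *American Economic Review* 86, 1.

[7] M. Bun and T. Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*.

[8] M. C. Cary, A. D. Flaxman, J. D. Hartline, and A. R. Karlin. 2008. Auctions for structured procurement. In *SODA*.

[9] B. R. Chaudhury, J. Garg, E. Sharma, and J. Song. 2026. Equilibrium pricing in oligopolistic data markets. arXiv:2608.14018.

[10] Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas, and S. Zuo. 2024. Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513.

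[11] A. Eden, M. Feldman, O. Friedler, I. Talgam-Cohen, and S. M. Weinberg. 2017. The competition complexity of auctions: A Bulow–Klemperer result for multi-dimensional bidders. In *EC*.

[12] U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier, and V. Syrgkanis. 2015. A unifying hierarchy of valuations with complements and substitutes. In *AAAI*.

[13] A. Ghosh and A. Roth. 2011. Selling privacy at auction. In *EC*.

[14] V. Gkatzelis, R. P. McAfee, and R. Paes Leme. 2025. Procurement auctions with best and final offers. arXiv:2503.10910.

[15] A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, and A. Wright. 2006. Competitive auctions. *Games and Economic Behavior* 55, 2.

[16] T. Groves. 1973. Incentives in teams. *Econometrica* 41, 4.

[17] R. Hu and Y. Gong. 2020. Trading data for learning: Incentive mechanism for on-device federated learning. In *IEEE GLOBECOM*.

[18] Y. Hu, M. J. Wainwright, and S. Bates. 2026. Buying data of unknown quality: Statistical information procurement auctions. arXiv:2604.08821.

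[19] G. J. Mailath and A. Postlewaite. 1990. Asymmetric information bargaining problems with many agents. *Review of Economic Studies* 57, 3.

[20] G. Owen. 1972. Multilinear extensions of games. *Management Science* 18, 5.

[21] A. Ray, D. Mandal, and Y. Narahari. 2015. Profit maximizing prior-free multi-unit procurement auctions with capacitated sellers. arXiv:1504.01020.

[22] P. Sun, L. Wu, Z. Wang, J. Liu, J. Luo, and W. Jin. 2024. A profit-maximizing data marketplace with differentially private federated learning under price competition. *Proceedings of the ACM on Management of Data* 2, 4, Article 191.

[23] C. A. Wilkens and B. Sivan. 2012. Single-call mechanisms. In *EC*.
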